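# Learning Small Alternating Automata with Few Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm $AL^*$ learns an alternating automaton for a regular language with at most $m$ equivalence queries, where $m$ is the size of the minimal DFA of the reverse language. Its analysis does not show that the result is succinct.

We bound both the number of equivalence queries and the size of the result in terms of $N$ and $U$, the sizes of the smallest non-deterministic and universal automata for the language. Our learner asks at most $\min(NU,m)$ equivalence queries and returns a residual alternating automaton with at most $NU$ states. It can also return an alternating automaton whose entire description, with shared subexpressions, is polynomial in $N$, $U$ and the alphabet size. It stays within the membership query bound of $AL^*$, and its running time is polynomial in the same parameters. Among such learners, $NU$ equivalence queries is optimal up to a logarithmic factor.

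## 1 Introduction

A regular language may have a short description by a non-deterministic automaton (NFA), a universal automaton (UFA) or an alternating automaton (AFA), although its minimal deterministic automaton (DFA) is huge. This has motivated a series of extensions of the $L^*$ algorithm [Angluin, 1987], which learns DFAs from membership and equivalence queries. [Bollig *et al.*, 2009] extended it to NFAs, and [Angluin *et al.*, 2015] to UFAs and AFAs.

The main theorem of [Angluin *et al.*, 2015] says that their algorithm $AL^*$ finds an AFA for the target $L$ with at most $m$ equivalence queries and $O(mn\ell)$ membership queries. Its running time is $poly(m,n,\ell,|\Sigma|)$. Here $n$ and $m$ are the sizes of the minimal DFAs of $L$ and of its reverse, $\ell$ is the length of the longest counterexample, and $\Sigma$ is the alphabet. Their experiments on random AFAs show that $AL^*$ saves states and pays for this in equivalence queries. [Berndt *et al.*, 2017] showed that the output of $AL^*$ need not be residual, and gave a variant $AL^{**}$ whose output always is.

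Better query bounds follow from work on other representations. The algorithm of [Rivest and Schapire, 1993] asks at most $n$ equivalence queries, or $m$ when run on the reverse language. Additional membership queries can save a logarithmic factor [Balcázar *et al.*, 1994]. Learners for multiplicity automata ask about $r$ equivalence queries, where $r\le\min(n,m)$ is the rank of the complete observation table, and their other costs are polynomial in $r$, $\ell$ and $|\Sigma|$ [Beimel *et al.*, 2000; Bisht *et al.*, 2006; Kaznatcheev and Panangaden, 2021].

None of these bounds is polynomial in the sizes $N$ and $U$ of the smallest NFA and UFA for $L$, even taken together. An example of [Razborov, 1990], transferred to automata by [Göös *et al.*, 2022], has rank superpolynomial in $NU$.

We show that the product $NU$ controls both the number of equivalence queries and the size of the output. Let $d=\min(NU,r)$. Our learner (Theorem 3) asks at most $d$ equivalence queries and $O(d(|\Sigma|m+\log\ell))$ membership queries. It returns a residual AFA with at most $NU$ states. With no more queries, and in time $poly(m,n,|\Sigma|)$, it also builds an AFA of total size $|\Sigma|\cdot poly(N,U)$.

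Since $d\le\min(n,m)$, the query bounds are never worse than those of $AL^*$, whose stated bound suppresses the alphabet size. On the example above, the number of equivalence queries and the output size become polynomial, while all the earlier bounds are superpolynomial. We also prove that $NU$ cannot be improved by more than a constant factor for residual states (Theorem 1), or by more than a logarithmic factor for equivalence queries (Theorem 4).

The querying phase is the algorithm of Rivest and Schapire with rows and columns exchanged. What is new there is the analysis, which charges each counterexample to a pair consisting of an NFA state and a UFA state. Playing certificates of acceptance against certificates of rejection is a classical idea in communication complexity [Aho *et al.*, 1983]. The closest result in learning theory is that of [Bshouty, 1995], whose learner for Boolean functions asks a number of equivalence queries bounded by the product of the DNF and CNF sizes.

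Bounding the total size takes more work. The learner never sees the small NFA or UFA, and approximating a smallest NFA from a DFA is hard under cryptographic assumptions [Gramlich and Schnitger, 2007]. We replace the unknown states by vectors obtained from the theta function of [Lovász, 1979], and build the transitions directly from these vectors.

## 2 Residual Automata of Size $NU$

**Alternating automata** An AFA is a tuple $(\Sigma,Q,I,\delta,F)$ in which $F\subseteq Q$, and $I$ and each $\delta(q,\sigma)$ are expressions over $Q$ built with $\wedge$ and $\vee$. Empty conjunctions and disjunctions are allowed. A state $q$ accepts $\epsilon$ iff $q\in F$. It accepts $\sigma y$ iff $\delta(q,\sigma)$ holds when exactly the states accepting $y$ are set to true. The automaton accepts $y$ iff $I$ holds under that assignment.

An AFA for $L$ is *residual* (an ARFA) if every state accepts a language of the form $x^{-1}L=\{y\mid xy\in L\}$. The *size* of an AFA is its number of states plus the number of binary connectives in its expressions. A repeated subexpression is stored and counted once, so the expressions are represented as circuits.

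**Parameters of a language** Throughout, $L$ is a regular language other than $\emptyset$ and $\Sigma^*$. (The algorithm identifies these two with its first equivalence query.) Logarithms are to base 2. Put $M(x,y)=1$ if $xy\in L$, and $M(x,y)=0$ otherwise. The matrix $M$ has $n$ distinct rows and $m$ distinct columns. We write $r$ for its least rank over any field.

Let $N$ and $U$ be the least numbers of states of an NFA and of a UFA for $L$, with several initial states allowed. By duality, $U$ is also the least number of states of an NFA for the complement of $L$. The minimal DFA of $L$ and the reversal of the minimal DFA of the reverse language show that $N,U\le\min(n,m)$.

Fix smallest NFAs for $L$ and its complement. If $M(x,y)=1$, let $\alpha(x,y)$ be the state reached after $x$ on some fixed accepting run of the first NFA on $xy$. If $M(x,y)=0$, define $\beta(x,y)$ in the same way from the second NFA. Splicing two runs at a common state gives

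$$\alpha(x,y)=\alpha(x',y')\ \Rightarrow\ M(x',y)=1,\qquad \beta(x,y)=\beta(x',y')\ \Rightarrow\ M(x',y)=0. \tag{1}$$

The maps $\alpha$ and $\beta$ are used only in the analysis.

**Example 1** ([Razborov, 1990; Göös *et al.*, 2022]). Let $t=\lfloor\log k\rfloor$. Let $L$ consist of the words $xy$ in which $x,y\in\{0,1\}^k$ encode disjoint sets with at most $t$ elements each.

An NFA for the complement guesses a common element or detects a wrong length or weight, so $U=k^{O(1)}$. For a given disjoint pair, a random set contains $x$ and avoids $y$ with probability at least $k^{-2}$. By a union bound, some list of $2k^3$ sets serves all disjoint pairs. An NFA for $L$ guesses a set from this list and checks the input against it, so $N=k^{O(1)}$.

On sets with at most $t$ elements, $M(x,y)=\sum_{s\subseteq x\cap y}(-1)^{|s|}$. This submatrix therefore equals $WDW^{\mathsf T}$, where $W$ is the unitriangular inclusion matrix and $D$ is diagonal with entries $\pm1$. It is invertible over every field. Hence $n,m\ge r\ge\binom kt=k^{\Omega(\log k)}$.

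**Irredundant sequences** We say that $x$ *separates* the ordered pair $(y,z)$ if $M(x,y)=1$ and $M(x,z)=0$.

**Definition 1.** *A sequence of words $x_1,\dots,x_k$ is* irredundant *if each $x_i$ separates a pair $(y_i,z_i)$ that no earlier $x_j$ separates. It is* strongly irredundant *if the pairs can be chosen so that $M(x_j,y_i)=M(x_j,z_i)$ for all $j<i$.*

**Claim 1.** *An irredundant sequence has length at most $\min(NU,n)$. A strongly irredundant sequence has length at most $\min(NU,r)$.*

*Proof.* Label $i$ with $(\alpha(x_i,y_i),\beta(x_i,z_i))$. If some $j<i$ had the same label, then by (1) the word $x_j$ would separate $(y_i,z_i)$. So the labels are distinct and $k\le NU$. The rows of the $x_i$ are distinct as well, so $k\le n$.

In the strong case, the matrix with entries $M(x_j,y_i)-M(x_j,z_i)$ is triangular with ones on the diagonal. Thus the rows of the $x_i$ are linearly independent over every field. □

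**Succinctness** This count already determines how large a residual automaton may have to be.

**Theorem 1.** *$L$ has an* ARFA *with at most $\min(NU,n)$ states, which can be computed from the minimal* DFA *of the reverse language in time $poly(m,|\Sigma|)$. For every $k$ there is a language with $N,U=O(k)$ for which every* ARFA *has at least $k^2$ states.*

*Proof.* The given DFA lets us evaluate $M$ and find a set $E$ with one word for each distinct column. Start with $Q=\{\epsilon\}$. While some word $q\sigma$ with $q\in Q$ separates a pair that no member of $Q$ separates, add it to $Q$. It suffices to examine pairs from $E$, so there are at most $m^2$ steps. Since $L\neq\emptyset,\Sigma^*$, the word $\epsilon$ separates some pair. Thus $Q$, in order of insertion, is irredundant, and Claim 1 bounds $|Q|$.

Take $I=\epsilon$ and $F=Q\cap L$. For the transitions we use monotone DNF expressions, as $AL^*$ does:

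$$\delta(q,\sigma)=\bigvee_{e\in E:\ q\sigma e\in L}\ \ \bigwedge_{p\in Q:\ pe\in L}p .$$

Fix $y$ and give each $p$ the value $M(p,y)$. If $q\sigma y\in L$, then the term of the word $e$ with the same column as $y$ is true. Conversely, suppose that the term of some $e$ is true. Then no $p\in Q$ separates $(e,y)$, so neither does $q\sigma$. As $q\sigma e\in L$, we get $q\sigma y\in L$. By induction on the length of words, each state $q$ accepts $q^{-1}L$.

For the lower bound, take letters $c_{ij},y_i,z_j$ for $1\le i,j\le k$, and let
$$L=\{c_{ij}y_i\}\cup\{c_{ij}z_{j'}\mid j'\ne j\}.$$
Guessing the second letter gives NFAs with $2k+O(1)$ states for $L$ and for its complement. An AFA for $L$ accepts $c_{ij}y_i$ and rejects $c_{ij}z_j$. By monotonicity, one of its states accepts $y_i$ and rejects $z_j$. The only residual language with this property is $c_{ij}^{-1}L$, and these $k^2$ languages are distinct. □

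## 3 Learning Small Alternating Automata

**Observation tables** The learner keeps a list $P$ of prefixes and a suffix-closed set $E$ of experiments, both containing $\epsilon$. Let $col(y)=(M(p,y))_{p\in P}$. The table $\mathcal T$ stores $col(y)$ for all $y\in E\cup\Sigma E$. The vectors $col(e)$ for $e\in E$ will always be distinct, so $|E|\le m$. The table is *closed* if for all $\sigma\in\Sigma$ and $e\in E$, the vector $col(\sigma e)$ is one of these vectors.

**Hypotheses** For a closed table, define a representative $[y]\in E$ of every word $y$. Put $[\epsilon]=\epsilon$, and let $[\sigma y]$ be the unique $e\in E$ with $col(e)=col(\sigma[y])$. This describes a DFA with state set $E$ that reads words from right to left.

We turn it into an AFA by the usual correspondence [Kozen, 1976; Leiss, 1981]. The automaton $\mathcal A_{\mathcal T}$ has states $P\times\{0,1\}$, initial condition $(\epsilon,1)$, accepting states $(p,M(p,\epsilon))$, and transitions

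$$\delta((p,t),\sigma)=\bigvee_{e\in E:\ M(p,\sigma e)=t}\ \ \bigwedge_{q\in P}(q,M(q,e)).$$

The state $(p,t)$ accepts $y$ iff $M(p,[y])=t$. Indeed, if this holds for $y$, then the conjunction for $e$ is true on $y$ exactly when $e=[y]$, and so it holds for $\sigma y$. Hence $\mathcal A_{\mathcal T}$ accepts $w$ iff $[w]\in L$.

### 3.1 Finding a Basis with Short Expressions

The automaton of Theorem 1 has few states, but one transition may have as many as $m$ terms. We now find a few rows from which every row can be computed by a small circuit. In this subsection $x$ and $y$ range over representatives of the distinct rows and columns, and the resulting $n\times m$ matrix is the input.

We use the following published fact [Lovász, 1979; Grötschel *et al.*, 1988]. For a graph $G$, call a real symmetric matrix $A$ *admissible* if $A_{ij}=1$ whenever $i=j$ or $i,j$ are non-adjacent. Let $\vartheta(G)$ be the minimum of the largest eigenvalue over admissible matrices. Then the ellipsoid method finds, in polynomial time, a rational admissible matrix whose largest eigenvalue is at most $\vartheta(G)+\frac12$.

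Below, a Euclidean space is given by a rational positive definite Gram matrix, and the vectors we compute have rational coordinates.

**Claim 2.** *In time $poly(n,m)$ one can find a positive integer $a\le N+1$, a Euclidean space $H$, a vector $\psi\in H$, and a vector $v_{xy}\in H$ for each entry with $M(x,y)=1$, such that*

$$\|\psi\|\le1,\qquad \langle\psi,v_{xy}\rangle=1,\qquad \|v_{xy}\|^2=a,$$

*and $\langle v_{xy},v_{x'y'}\rangle=0$ whenever $M(x',y)=0$.*

*Proof.* The vertices of $G$ are the entries equal to 1. Distinct vertices $(x,y)$ and $(x',y')$ are adjacent if $M(x,y')=M(x',y)=1$.

Let $J$ be the all-ones matrix and $\mathrm{Id}$ the identity. Let $C_{ij}=1$ if $\alpha(i)=\alpha(j)$, and $C_{ij}=0$ otherwise. By (1), the matrix $J+N(\mathrm{Id}-C)$ is admissible. By Cauchy–Schwarz, $NC-J$ is positive semidefinite. Therefore $\vartheta(G)\le N$.

Compute an admissible $A$ with largest eigenvalue at most $\vartheta(G)+\frac12$. Let $a$ be the least integer for which $a\,\mathrm{Id}-A$ is positive definite. Then $1\le a\le N+1$. Use $X=a\,\mathrm{Id}-A+J$ as the Gram matrix, and let the $v_{xy}$ be the coordinate vectors. The diagonal entries of $X$ equal $a$, and its entries at distinct non-adjacent vertices are 0.

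Finally, put $\psi=X^{-1}\mathbf 1$. Then $\langle\psi,v_{xy}\rangle=1$ and $\|\psi\|^2=\mathbf 1^{\mathsf T}\psi$. Moreover,
$$\|\psi\|^2=\psi^{\mathsf T}X\psi\ge\psi^{\mathsf T}J\psi=\|\psi\|^4,$$
so $\|\psi\|\le1$. □

The next proof combines the vectors for $L$ with those for its complement. Its greedy step is an energy argument in the style of [Frieze and Kannan, 1999]. The resulting test is an approximate form of a span program [Karchmer and Wigderson, 1993].

**Theorem 2.** *In time $poly(n,m)$ one can find rows $x_1,\dots,x_K$, not necessarily distinct, with $K\le2(N+1)(U+1)$, and for every row $x$ a symmetric integer matrix $S_x$ indexed by $\{0,\dots,K\}$, with the following properties. The entries of $S_x$ have absolute value at most $poly(N,U)$. For every column $y$, we have $M(x,y)=1$ iff the principal submatrix of $S_x$ on*
$$Z(y)=\{0\}\cup\{k\ge1\mid M(x_k,y)=0\}$$
*is positive semidefinite.*

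*Proof.* Take $a,H,\psi,v_{xy}$ from Claim 2. Applied to the complement of $L$, the claim also gives $b\le U+1$, a space $H'$, a vector $\psi'$, and vectors $v'_{xy}$ for the entries equal to 0. These satisfy $\langle v'_{xy},v'_{x'y'}\rangle=0$ whenever $M(x',y)=1$. Let $V_x\subseteq H$ be the span of the vectors $v_{xy}$ of row $x$, and let $\Pi_x$ be the orthogonal projection onto $V_x$.

*Choosing the rows.* We define linear maps $\rho_k:H'\to H$, beginning with $\rho_0(g)=\langle\psi',g\rangle\psi$. At step $k\ge1$, look for an entry with $M(x,y)=0$ and
$$\|\Pi_x\rho_{k-1}(v'_{xy})\|^2>\frac1{2a}.$$
If there is none, stop with $K=k-1$. Otherwise set

$$x_k=x,\qquad g_k=v'_{xy},\qquad u_k=\tfrac1b\,\Pi_x\rho_{k-1}(g_k),\qquad \rho_k(g)=\rho_{k-1}(g)-\langle g_k,g\rangle u_k .$$

We have $\langle\rho_{k-1}(g_k),u_k\rangle=b\|u_k\|^2$ and $\|g_k\|^2=b$. So the Hilbert–Schmidt norms satisfy

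$$\|\rho_k\|^2=\|\rho_{k-1}\|^2-2\langle\rho_{k-1}(g_k),u_k\rangle+b\|u_k\|^2=\|\rho_{k-1}\|^2-b\|u_k\|^2 .$$

Here $\|\rho_0\|^2\le1$ and $b\|u_k\|^2>1/(2ab)$. It follows that $K\le2ab$ and $\|u_k\|\le1$. On termination,

$$\|\Pi_x\rho_K(v'_{xy})\|^2\le\frac1{2a}\quad\text{whenever }M(x,y)=0. \tag{2}$$

Put $u_0=\psi$, and let $\Gamma_x$ be the Gram matrix of $\Pi_xu_0,\dots,\Pi_xu_K$. Thus $c^{\mathsf T}\Gamma_xc=\|\Pi_x\sum_kc_ku_k\|^2$ for all $c\in\mathbb R^{K+1}$.

*Entries equal to 1.* Suppose $M(x,y)=1$, and let $c$ be supported on $Z(y)$. For each $k\ge1$ in $Z(y)$ we have $M(x_k,y)=0$. Hence $v_{xy}$ is orthogonal to $V_{x_k}$, which contains $u_k$. Since $v_{xy}\in V_x$,
$$\Big\langle v_{xy},\ \Pi_x\sum_kc_ku_k\Big\rangle=\Big\langle v_{xy},\ \sum_kc_ku_k\Big\rangle=c_0 .$$
Cauchy–Schwarz now gives

$$c^{\mathsf T}\Gamma_xc\ge c_0^2/a. \tag{3}$$

*Entries equal to 0.* Suppose $M(x,y)=0$. Put $c_0=1$ and $c_k=-\langle g_k,v'_{xy}\rangle$ for $k\ge1$. If $M(x_k,y)=1$ then $c_k=0$, so $c$ is supported on $Z(y)$. Also $|c_k|\le b$ and $\sum_kc_ku_k=\rho_K(v'_{xy})$. With $B=1+Kb^2$, inequality (2) yields

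$$c_0=1,\qquad c^{\mathsf T}c\le B,\qquad c^{\mathsf T}\Gamma_xc\le\frac1{2a}. \tag{4}$$

*Rounding.* Let $T=K+1$ and $D=8aTB$. To obtain $S_x$, round each entry of $D\Gamma_x$ down, add $T$ to each diagonal entry, and subtract the integer $D/a$ from entry $(0,0)$. The matrix of rounding errors has operator norm at most $T$. So for every $c$,

$$0\ \le\ c^{\mathsf T}S_xc-D\big(c^{\mathsf T}\Gamma_xc-c_0^2/a\big)\ \le\ 2T\,c^{\mathsf T}c .$$

If $M(x,y)=1$, then (3) shows that $c^{\mathsf T}S_xc\ge0$ for all $c$ supported on $Z(y)$. If $M(x,y)=0$, then the vector in (4) satisfies
$$c^{\mathsf T}S_xc\le-\frac D{2a}+2TB=-2TB<0.$$
The entries of $\Gamma_x$ lie in $[-1,1]$, so those of $S_x$ are polynomially bounded in $a$ and $b$.

*Running time.* There are at most $2(\min(n,m)+1)^2$ steps, all in exact rational arithmetic. The Gram matrices of $H$ and $H'$, the projections $\Pi_x$, the map $\rho_0$ and the number $1/b$ are computed once, and have a common denominator of polynomial length. Each step applies to $\rho_{k-1}$ a linear operation formed from this fixed data. So each step adds at most a fixed polynomial to the bit lengths. □

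**Claim 3.** *From the minimal* DFA *of the reverse language one can compute, in time $poly(n,m,|\Sigma|)$, an* AFA *for $L$ with $O(NU)$ states and size $|\Sigma|\cdot poly(N,U)$.*

*Proof.* The DFA provides one word for each column. A breadth-first search from $\epsilon$ along $x\mapsto x\sigma$, discarding repeated rows, then finds the $n\times m$ matrix. Apply Theorem 2 and put $x_0=\epsilon$.

The states are the pairs $(k,t)$ with $0\le k\le K$ and $t\in\{0,1\}$. The initial condition is $(0,1)$, and $(k,t)$ is accepting iff $M(x_k,\epsilon)=t$.

To define $\delta((k,t),\sigma)$, let $x$ represent the row of $x_k\sigma$. Positive semidefiniteness of an integer matrix is decidable in polynomial time by symmetric Gaussian elimination. So from $S_x$ we can construct a Boolean circuit of size $poly(N,U)$ that reads the bits $M(x_1,y),\dots,M(x_K,y)$ and decides whether $M(x_k,\sigma y)=t$. Move all negations to the inputs, which at most doubles the circuit. Then replace the $j$-th input by the state $(j,1)$ and its negation by $(j,0)$.

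By induction on $|y|$, the state $(k,t)$ accepts $y$ iff $M(x_k,y)=t$. In particular, $(0,1)$ accepts $L$. □

### 3.2 The algorithm

Algorithm 1 closes its table using membership queries, and extracts a single new row from each counterexample. Each table entry is queried once, when it first appears. The algorithm is not told $N$, $U$, $r$, $n$ or $m$.

**Algorithm 1**

```
oracles: MQ, EQ
P = ⟨ε⟩, E = {ε}
repeat
    while some σe, with σ ∈ Σ and e ∈ E, has col(σe) ∉ col(E) do
        add σe to E
    (answer, w) = EQ(A_T)
    if answer = "no" then
        append FindRow(w) to P
until answer = "yes"
return the automaton of Theorem 1 or of Claim 3
```

The procedure *FindRow* is the binary search of [Rivest and Schapire, 1993], mirrored.

**Claim 4.** *Given a counterexample $w$ to $\mathcal A_{\mathcal T}$, one can find with at most $\lceil\log|w|\rceil$ membership queries a word $x$ that separates a pair $(y,z)$ with $col(y)=col(z)$.*

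*Proof.* Write $w=\sigma_1\cdots\sigma_k$, and let
$$f(i)=M(\sigma_1\cdots\sigma_i,\ [\sigma_{i+1}\cdots\sigma_k]).$$
Then $f(0)$ is the verdict of $\mathcal A_{\mathcal T}$ on $w$, and $f(k)$ is the correct verdict. These values are known and different, so binary search finds an $i$ with $f(i-1)\ne f(i)$.

Put $x=\sigma_1\cdots\sigma_{i-1}$ and $s=\sigma_{i+1}\cdots\sigma_k$. Then $M(x,[\sigma_is])\ne M(x,\sigma_i[s])$. By definition, $col([\sigma_is])=col(\sigma_i[s])$. These two words, in the appropriate order, form the pair. □

We can now state the main result.

**Theorem 3.** *Let $d=\min(NU,r)$, and let $\ell\ge1$ bound the lengths of the counterexamples. Algorithm 1 identifies $L$ with at most $d$ equivalence queries and at most*
$$d\,\big(|\Sigma|m+1+\lceil\log\ell\rceil\big)$$
*membership queries. Every hypothesis is an* AFA *with at most $2d$ states. The algorithm can return*

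1. *an* ARFA *for $L$ with at most $\min(NU,n)$ states, in total time $poly(m,\ell,|\Sigma|)$; and*
2. *an* AFA *for $L$ with $O(NU)$ states and size $|\Sigma|\cdot poly(N,U)$, in total time $poly(m,n,\ell,|\Sigma|)$.*

*Proof.* A word enters $E$ only with a new vector, and adding a row keeps distinct vectors distinct. So $|E|\le m$ throughout, and the inner loop terminates. The set $E$ stays suffix-closed, so its words are shorter than $m$.

The first word of $P$ is $\epsilon$, which separates some pair. By Claim 4, every later word separates a pair on which all earlier words take equal values. Thus $P$ is strongly irredundant, and Claim 1 gives $|P|\le d$. Each equivalence query except the last adds one word to $P$. The algorithm therefore stops after at most $d$ of them, and each hypothesis has $2|P|\le2d$ states.

Since $E\subseteq\{\epsilon\}\cup\Sigma E$, the table has at most $d(|\Sigma|m+1)$ entries. The calls to *FindRow* use at most $d\lceil\log\ell\rceil$ further membership queries. As $d\le m$, the main loop takes time $poly(m,\ell,|\Sigma|)$.

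At the end, $w\in L$ iff $[w]\in L$. So the table describes a DFA for the reverse language with at most $m$ states, which must be the minimal one. Theorem 1 and Claim 3 complete the proof. □

## 4 A Lower Bound

One might hope to replace $NU$ by $N+U$, or by a polynomial in $N$ alone. Neither is possible. As in [Angluin, 1981; Balcázar *et al.*, 1994], we hide passwords that membership queries are unable to find. The additional point is that $hk$ independent passwords can share $h$ chains of NFA states and $k$ small groups of UFA states.

**Theorem 4.** *For all $h\ge1$ and $k,\lambda\ge2$ there is a class of languages over an alphabet of size $(hk)^2$, each satisfying*
$$n,m\le(\lambda+2)hk,\qquad N\le h(\lambda+1)+2\lceil\log k\rceil+2,\qquad U\le k(2\lceil\log h\rceil+\lambda+4),$$
*with the following property. Against any deterministic learner, with arbitrary hypotheses, a teacher using counterexamples of length $\lambda$ can keep two targets consistent with its answers as long as the learner has asked fewer than $hk$ equivalence queries and fewer than $(hk)^\lambda-hk$ membership queries.*

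*Proof.* Let $\Sigma=[1..h]\times[1..k]\times[1..hk]$. Call a word *mixed* if two of its letters have different second components. A *candidate* for $(i,j)$ is a word of length $\lambda$ whose letters all have the form $(i,j,\cdot)$. Each pair has $(hk)^\lambda$ candidates. A target consists of all mixed words, together with one candidate $s_{ij}$, the *password*, for each pair $(i,j)$.

*The parameters.* All mixed words have the same residual. For a nonempty unmixed word that is not a prefix of a password, the residual depends only on its second component. Counting also $\epsilon$ and the nonempty prefixes of passwords gives $n\le\lambda hk+k+2\le(\lambda+2)hk$. The class is closed under reversal, so the same bound holds for $m$.

An NFA recognizes the mixed words with $2\lceil\log k\rceil+2$ states, by guessing two adjacent letters and a bit in which their second components differ. For each $i$, add a chain of $\lambda+1$ states whose $t$-th transition reads the $t$-th letter of any of $s_{i1},\dots,s_{ik}$. The chain accepts these passwords, and every other word it accepts is mixed. This bounds $N$.

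The complement consists of the unmixed words that are not passwords. For each $j$, take two automata that read only letters with second component $j$. The first accepts if two letters differ in their first components, and needs at most $2\lceil\log h\rceil+2$ states. The second accepts if the length is not $\lambda$, or if for some $t\le\lambda$ the $t$-th letter $(i,j,c)$ is not the $t$-th letter of $s_{ij}$. It needs a counter and an accepting sink, which is $\lambda+2$ states. Together these automata accept exactly the complement, which bounds $U$.

*The teacher.* Call a pair *open* until its password is fixed. The teacher answers a membership query with "yes" iff the word is mixed or is a password already fixed. A candidate that receives "no" is *excluded*.

On an equivalence query, the teacher picks an open pair and a candidate $w$ for it that is not excluded. If the hypothesis accepts $w$, the teacher excludes $w$. Otherwise it fixes $w$ as the password. In both cases $w$ is a counterexample.

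Within the stated limits, at most $hk-1$ passwords are fixed and at most $(hk)^\lambda-2$ candidates are excluded. So some pair is always open, and every open pair has at least two remaining candidates. Every choice among the remaining candidates agrees with all the answers. □

Suppose a learner has, at every point of its run, asked at most $(mn\ell|\Sigma|)^c$ membership queries, where $c$ is a positive integer and $\ell$ refers to the counterexamples seen so far. Take $\lambda=4c+1$. Then this bound is $O((hk)^{4c})$, so for large $k$ the learner must ask at least $hk$ equivalence queries.

With $h=k$ we have $NU=O(k^2\log k)$. Hence $\Omega(NU/\log(NU))$ equivalence queries are necessary. With $h=1$ we have $N=O(\log k)$, so the number of equivalence queries must be exponential in $N$. Complementing the targets gives the same conclusion for $U$.

## 5 Discussion

When a language has both a small NFA and a small UFA, alternation allows a learner to return a provably small automaton after few equivalence queries. This holds even when the DFAs in both directions, and all multiplicity automata, are superpolynomially larger. The restriction to time polynomial in $m$ and $n$ matters here. With unlimited time, the halving algorithm [Littlestone, 1988] over all $N$-state NFAs needs only $O(|\Sigma|N^2)$ equivalence queries.

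Our bound on membership queries is still linear in $m$, so learners for multiplicity automata may be preferable in that measure when $r$ is much smaller than $m$. We have not shown that exact learning is possible in time $poly(N,U,\ell,|\Sigma|)$.

Two further questions remain. The automaton in part 2 of Theorem 3 shares subexpressions and need not be residual, and we do not know whether a polynomial size bound can be achieved efficiently without these relaxations. Also, Theorem 4 uses growing alphabets, so fewer equivalence queries may suffice over a fixed alphabet.

## References

[Aho *et al.*, 1983] A. Aho, J. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *15th STOC*, 1983.

[Angluin, 1981] D. Angluin. A note on the number of queries needed to identify regular languages. *Inf. Control*, 51(1), 1981.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.

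[Angluin *et al.*, 2015] D. Angluin, S. Eisenstat, and D. Fisman. Learning regular languages via alternating automata. In *24th IJCAI*, 2015.

[Balcázar *et al.*, 1994] J. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Gener. Comput.*, 12, 1994.

[Beimel *et al.*, 2000] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[Berndt *et al.*, 2017] S. Berndt, M. Liśkiewicz, M. Lutter, and R. Reischuk. Learning residual alternating automata. In *31st AAAI*, 2017.

[Bisht *et al.*, 2006] L. Bisht, N. Bshouty, and H. Mazzawi. On optimal learning algorithms for multiplicity automata. In *19th COLT*, 2006.

[Bollig *et al.*, 2009] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *21st IJCAI*, 2009.

[Bshouty, 1995] N. Bshouty. Exact learning Boolean functions via the monotone theory. *Inf. Comput.*, 123(1), 1995.

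[Frieze and Kannan, 1999] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

[Göös *et al.*, 2022] M. Göös, S. Kiefer, and W. Yuan. Lower bounds for unambiguous automata via communication complexity. In *49th ICALP*, 2022. arXiv:2109.09155.

[Gramlich and Schnitger, 2007] G. Gramlich and G. Schnitger. Minimizing NFA's and regular expressions. *J. Comput. Syst. Sci.*, 73(6), 2007.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Karchmer and Wigderson, 1993] M. Karchmer and A. Wigderson. On span programs. In *8th Structure in Complexity Theory Conference*, 1993.

[Kaznatcheev and Panangaden, 2021] A. Kaznatcheev and P. Panangaden. Weighted automata are compact and actively learnable. *Inf. Process. Lett.*, 171, 2021. arXiv:2011.10498.

[Kozen, 1976] D. Kozen. On parallelism in Turing machines. In *17th FOCS*, 1976.

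[Leiss, 1981] E. Leiss. Succinct representation of regular languages by Boolean automata. *Theor. Comput. Sci.*, 13, 1981.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2(4), 1988.

[Lovász, 1979] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25(1), 1979.

[Razborov, 1990] A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1), 1990.

[Rivest and Schapire, 1993] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2), 1993.
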